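# Elicitability and Optimal Semiparametric Forecasts of Expected Shortfall (and Other Risk Measures)

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic semiparametric model restricts how a risk measure moves and leaves the rest of the conditional distribution free. We determine which risk measures can be forecast on these terms, how accurately, and by what method. For every real-valued functional that is continuous under mixing, we find the minimax forecast error up to universal constants and show that a score-driven recursion attains it. For continuous functionals of bounded outcomes, the error vanishes as the functional slows down if and only if the functional is elicitable. Expected Shortfall (ES) therefore cannot be forecast from its own persistence, and any companion that repairs this must, together with ES, determine Value-at-Risk (VaR). For the pair (VaR, ES) we obtain the exact asymptotic minimax loss over all forecasting methods. It is attained by the two-factor model of Patton, Ziegel and Chen, even if the rest of the distribution changes every day, and the optimal coefficients can be learned from the data.

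**Keywords:** Risk management, elicitability, generalized autoregressive score, optimal filtering, minimax.

**J.E.L. codes:** C14, C22, C53, C58, G17.

## 1 Introduction

Under the Basel III rules, the capital a bank holds against market risk depends on a forecast of Expected Shortfall. Let $X_t$ be minus the return on day $t$, and let $\mathbb P_{t-1}$ and $\mathbb E_{t-1}$ condition on the information $\mathcal F_{t-1}$. At tail probability $\alpha$, the VaR $v_t$ and the ES $e_t$ satisfy

$$\mathbb P_{t-1}[X_t\ge v_t]=\alpha,\qquad e_t=\mathbb E_{t-1}[X_t\mid X_t\ge v_t].$$

A functional is *elicitable* if it is the unique minimizer of some expected loss. ES is not elicitable (Weber, 2006; Gneiting, 2011), but the pair (VaR, ES) is (Fissler and Ziegel, 2016). Patton, Ziegel and Chen (2017), henceforth PZC, used this fact to build forecasts that need no model of the conditional distribution. They update VaR and ES along the gradient of a joint loss, in the manner of the generalized autoregressive score (GAS) models of Creal et al. (2013) and Harvey (2013).

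Their construction raises two questions. Is elicitability just a convenient way to write down a model, or is it necessary for semiparametric forecasting? And is the gradient of the loss the right way to use the data? It ignores the size of the return on all but a fraction $\alpha$ of days, so one might expect other methods to do much better. We answer both questions by restricting only the speed of the risk measure. Subject to that speed, the conditional distribution may jump around a given class from day to day.

Our first contribution covers all real-valued functionals that are continuous under mixing. We give the minimax forecast error up to universal constants, with no asymptotics and no differentiability or moment conditions, and we construct a GAS recursion that attains it. For continuous functionals of bounded outcomes it follows that *slow variation makes a functional forecastable if and only if the functional is elicitable*. The obstacle that PZC met thus confronts every forecasting method. We also show that VaR is the least one can add to ES to remove it.

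Our second contribution is an exact efficiency bound for forecasting VaR and ES. Suppose their daily log changes have standard deviations at most $q_v\epsilon$ and $q_e\epsilon$. As $\epsilon\to0$, the smallest excess loss that any method can guarantee, measured by PZC's "FZ0" loss, is asymptotic to

$$\frac{1-\rho}{2}\left(\bar c\,q_v\sqrt{\frac{1-\alpha}{\alpha}}+\sigma q_e\right)\epsilon .$$

Here $\bar c$ bounds the ratio of VaR to ES, $\sigma$ bounds the dispersion of the tail, and $\rho$ measures leverage. A two-parameter case of PZC's two-factor model attains this bound.

Our third contribution is a formula for the sample loss of that model, valid without correct specification or stationarity. The conditional density at the VaR cancels from it. The formula shows that loss minimization estimates the realized variation of the unobserved VaR and ES, and it leads to a forecast that attains the bound without knowing the constants above.

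The closest earlier work is the optimal filtering theory of Nelson and Foster (1994), which Beutner et al. (2023) extend to score-driven filters and Livieri and Palmari (2026) extend to stationary risk and general proper scores. These papers compare recursive filters with one another under a given data generating process. The factor $1-\rho$, and the principle of matching the variance of the update to that of the target, come from this literature; see also Benveniste et al. (1990). Belitser and Serra (2013) and Donker van Heel et al. (2026) bound the tracking error when a suitable forcing variable is given, and Blasques et al. (2015) and Creal et al. (2024) establish one-step improvements. We instead characterize when a suitable forcing variable exists, and prove optimality among all methods when the nuisance has unrestricted dynamics.

Our first theorem adapts the tests between convex sets of Le Cam (1973) and Birgé (1983), and the moduli that Donoho and Liu (1991) and Juditsky and Nemirovski (2020) use for static estimation. The link between convex level sets and elicitability is due to Osband (1985) and Steinwart et al. (2014), with a parallel in Dekel (1986). What is new here is the link to forecastability.

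Section 2 treats a single risk measure, and Section 3 treats the pair (VaR, ES). Section 4 evaluates the bound in an example and Section 5 concludes. All proofs are in the appendices.

## 2 Forecasting a single risk measure

### 2.1 The forecasting problem

**Assumption 1.** (A) $\mathcal P$ is a convex set of probability laws dominated by a $\sigma$-finite measure. (B) The functional $\Gamma:\mathcal P\to\mathbb R$ is not constant, and $s\mapsto\Gamma((1-s)P+sQ)$ is continuous on $[0,1]$ for all $P,Q\in\mathcal P$.

A *process* is a sequence $X_t$ adapted to a filtration $\mathcal F_t$, with conditional laws $F_t\in\mathcal P$ given $\mathcal F_{t-1}$. The filtration may contain latent variables, as in a stochastic volatility model. The target $\theta_t=\Gamma(F_t)$ is $\mathcal F_{t-1}$-measurable and $\theta_1$ is nonrandom. For $\epsilon>0$ and $0\le\mu\le\epsilon$, our only restriction on the dynamics is

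$$|\theta_{t+1}-\theta_t|\le\epsilon,\qquad |\mathbb E_{t-1}[\theta_{t+1}-\theta_t]|\le\mu. \tag{1}$$

The choice $\mu=0$ gives a martingale, and $\mu=\epsilon$ allows any path with small steps. A forecast $\hat\theta_t$ is any measurable function of $(\theta_1,X_1,\dots,X_{t-1})$. The minimax error is

$$\mathrm{Err}(\epsilon,\mu)=\inf_{\text{forecasts}}\ \sup_{\text{processes obeying (1)}}\ \sup_t\ \big(\mathbb E(\hat\theta_t-\theta_t)^2\big)^{1/2}.$$

Let $\mathcal A_z$ and $\mathcal B_z$ be the convex hulls of $\{P\in\mathcal P:\Gamma(P)\le z\}$ and $\{P\in\mathcal P:\Gamma(P)\ge z\}$. With $\inf\emptyset=\infty$, define

$$\Delta(P,Q)=\frac12\int\frac{(dP-dQ)^2}{dP+dQ}\in[0,1],$$

$$\Delta(\delta)=\inf\{\Delta(P,Q):z\in\mathbb R,\ P\in\mathcal A_z,\ Q\in\mathcal B_{z+\delta}\},$$

$$\delta_*=\inf\Big\{\delta>0:\ \Delta(\delta)\ge\frac\mu\delta+\frac{\epsilon^2}{\delta^2}\Big\}. \tag{2}$$

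The function $\Delta(\delta)$ is nondecreasing. Equation (2) balances the time needed to detect a move of size $\delta$ against the time the target needs to make one.

### 2.2 A GAS model for any functional

Given $\delta$ and a forcing variable $\psi$, write $\Delta=\Delta(\delta)$ and consider

$$\begin{aligned}\hat\theta_{t+1}&=\hat\theta_t+16\,\delta\,\gamma_t\,\psi(\hat\theta_t,X_t),\\ \gamma_{t+1}&=\gamma_t+\tfrac18\big\{\Delta-\gamma_t^2\big(\Delta+\psi(\hat\theta_t,X_t)^2\big)\big\},\end{aligned} \tag{3}$$

with $\hat\theta_1=\theta_1$ and $\gamma_1=1$. The first line is a gradient step for the loss $-\int_0^\theta\psi(z,x)\,dz$. The second scales that step by recent squared scores, much as the Kalman filter does.

**Theorem 1 (Minimax error).** *There are universal constants $0<C_1<C_2<\infty$ such that, under Assumption 1,*

$$C_1\delta_*\le\mathrm{Err}(\epsilon,\mu)\le C_2\delta_*.$$

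*For every $\delta>\delta_*$, either a constant forecast is always within $\delta$ of the target, or there is a $\psi$ with $|\psi|\le3/2$ for which (3) has root mean squared error at most $C_2\delta$ at every date and for every process obeying (1).*

For example, if $\Delta(\delta)\asymp\delta^\nu$ near zero, the error for small $\epsilon$ is of order $\epsilon^{2/(\nu+2)}+\mu^{1/(\nu+1)}$. No method that stores the entire history can improve on the two state variables in (3) by more than a fixed factor.

### 2.3 The role of elicitability

**Corollary 1 (Forecastability and elicitability).** *Let $\Gamma$ be a nonconstant, weakly continuous functional on the set $\mathcal M$ of all laws on a compact interval, and let $\mathcal P$ consist of those with Lebesgue densities. The following are equivalent:*

*(a) $\mathrm{Err}(\epsilon,\epsilon)\to0$ as $\epsilon\to0$;*

*(b) $\mathrm{Err}(\epsilon,0)\to0$ as $\epsilon\to0$;*

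*(c) the level sets of $\Gamma$ in $\mathcal M$ are convex;*

*(d) $\Gamma$ is elicitable on $\mathcal M$, with reports in its range.*

For ES the failure is large. Let $P$ be the point mass at $1/2$, and let $Q$ put mass $\alpha/2$ at one and the rest at zero. Both have ES equal to $1/2$, whereas $\alpha P+(1-\alpha)Q$ has ES equal to $1/2+(1-\alpha)/4$. Random daily switching between $P$ and $Q$ produces the same data as sampling from their mixture, and ES is constant in both cases. The difficulty does not depend on latent variables, since an average over random switching schedules is at most the worst case over deterministic ones.

We must therefore assume that something besides ES is persistent. The next result says what.

**Proposition 1.** *Let $\mathcal P$ be a convex class of continuous laws with finite means and unique $(1-\alpha)$-quantiles, and let $\Psi$ be any map on $\mathcal P$. Suppose that one forecast rule, using past observations only, is consistent for ES in every process along which $(\Psi,\mathrm{ES})$ is constant. Then VaR is a function of $(\Psi,\mathrm{ES})$ on $\mathcal P$.*

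The proof uses the concavity of Bayes risks, as in Frongillo and Kash (2021).

## 3 Optimal forecasts of ES and VaR

### 3.1 The two-factor GAS model

Put $S(x,v)=v+(x-v)_+/\alpha$. The function $v\mapsto\mathbb E_{t-1}S(X_t,v)$ is minimized at $v_t$, with minimum $e_t$ (Rockafellar and Uryasev, 2002). In our sign convention PZC's FZ0 loss is

$$L(x,v,e)=S(x,v)/e+\log e-1,\qquad v,e>0.$$

We study the recursion

$$\begin{aligned}\hat v_{t+1}&=\hat v_t+a\,\hat v_t\,(\mathbf 1\{X_t\ge\hat v_t\}-\alpha),\\ \hat e_{t+1}&=\hat e_t+b\,(S(X_t,\hat v_t)-\hat e_t).\end{aligned} \tag{4}$$

This is PZC's two-factor model with zero intercept, unit persistence and a diagonal coefficient matrix on their scaled score. We start it at the nonrandom true values $(v_1,e_1)$, which every competing method is also given. Write

$$H_t=\mathbf 1\{X_t\ge v_t\}-\alpha,\qquad G_t=\frac{S(X_t,v_t)}{e_t}-1,\qquad c_t=\frac{v_t}{e_t},$$

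$$\xi_t=\log\frac{v_{t+1}}{v_t},\qquad \zeta_t=\log\frac{e_{t+1}}{e_t}.$$

The residuals $H_t$ and $G_t$ have conditional mean zero, and $\mathbb E_{t-1}H_t^2=\tau^2$ with $\tau=\sqrt{\alpha(1-\alpha)}$.

**Assumption 2.** For a constant $K>1$, almost surely and for all $t$:

(A) $v_t>0$, and on $[1-1/K,1+1/K]$ the ratio $X_t/v_t$ has a $K$-Lipschitz conditional density with values in $[1/K,K]$.

(B) $\mathbb E_{t-1}G_t^4\le K$.

(C) For $\chi_t\in\{\xi_t,\zeta_t\}$, we have $|\mathbb E_{t-1}\chi_t|\le K\epsilon^{5/3}$ and $\mathbb E_{t-1}[|\chi_t|^3\exp(12|\chi_t|)]\le K\epsilon^3$.

Part (C) includes the usual diffusion scaling, in which shocks have order $\epsilon$ and drifts have order $\epsilon^2$. Only VaR and ES need be persistent. The density at the VaR, the shape of the tail and the body of the distribution may all jump daily, even in response to the forecaster's errors.

### 3.2 The loss of the model

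Let $D_t=L(X_t,\hat v_t,\hat e_t)-L(X_t,v_t,e_t)$ and $\varkappa=\epsilon^{1/6}+(T\epsilon)^{-1/2}$.

**Theorem 2 (Sample loss).** *There are $C,\epsilon_0>0$, depending only on $(\alpha,K)$, with the following property. If Assumption 2 holds, $\epsilon\le\epsilon_0$, $T\ge1/\epsilon$ and $a,b\in[\epsilon/K,K\epsilon]$, then (4) satisfies*

$$\mathbb E\left|\frac1T\sum_{t=1}^TD_t-\frac1T\sum_{t=1}^T\left\{\frac{c_t(aH_t-\xi_t)^2}{4\alpha a}+\frac{(bG_t-\zeta_t)^2}{4b}\right\}\right|\le C\epsilon\varkappa. \tag{5}$$

The density does not appear in (5). A higher density makes a given VaR error more costly, but it also makes the filter correct that error faster, and the two effects cancel day by day. This is why the density needs no dynamics of its own.

### 3.3 The minimax bound

Write $\langle Z\rangle=T^{-1}\sum_{t\le T}\mathbb EZ_t$. Fix $\bar c\in(0,1)$, $q_v,q_e>0$, $\rho\in[-1,1)$ and $\sigma>(1-\bar c)\tau/\alpha$. Let $\mathcal C$ be the class of processes that satisfy Assumption 2, have $c_t\le\bar c$, and obey

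$$\begin{gathered}\langle G^2\rangle\le\sigma^2,\qquad\langle\xi^2\rangle\le q_v^2\epsilon^2,\qquad\langle\zeta^2\rangle\le q_e^2\epsilon^2,\\ \langle H\xi\rangle\ge\rho\,\tau q_v\epsilon,\qquad\langle G\zeta\rangle\ge\rho\,\sigma q_e\epsilon.\end{gathered} \tag{6}$$

The class would be empty for smaller $\sigma$. The second line of (6) describes leverage. It is no restriction when $\rho=-1$, and when $\rho=0$ it says that tail events are not, on average, followed by falls in risk.

A forecast rule is any sequence of positive measurable functions $(\hat v_t,\hat e_t)$ of $(v_1,e_1,X_1,\dots,X_{t-1})$. It may depend on all the constants. Its regret is $\mathrm{Reg}=\langle\mathbb E_{t-1}D_t\rangle\in[0,\infty]$.

**Theorem 3 (Exact minimax loss).** *There is a $K_0=K_0(\alpha,\bar c,\sigma,q_v,q_e)$ such that, for each fixed $K\ge K_0$, as $\epsilon\to0$ and $T\epsilon\to\infty$,*

$$\frac1\epsilon\,\inf_{\text{rules}}\sup_{\mathcal C}\mathrm{Reg}\ \longrightarrow\ \mathcal V:=\frac{1-\rho}2\Big(\frac{\bar c\,q_v\tau}{\alpha}+\sigma q_e\Big), \tag{7}$$

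$$\frac1\epsilon\,\inf_{\text{rules}}\sup_{\mathcal C}\big\langle\log^2(\hat e/e)\big\rangle\ \longrightarrow\ (1-\rho)\,\sigma q_e. \tag{8}$$

*Both limits are attained by (4) with $a^*=q_v\epsilon/\tau$ and $b^*=q_e\epsilon/\sigma$.*

The optimal coefficients involve neither $\rho$ nor $\bar c$, so a single filter is minimax for every degree of leverage. The competing rules see every return in full. Ignoring the size of returns that do not breach the VaR forecast therefore costs nothing, to first order, in the worst case.

### 3.4 Estimation of the coefficients

Consider an $M\times M$ equally spaced grid on $[\epsilon/K,K\epsilon]^2$, where $M\to\infty$ and $M^2\varkappa\to0$. Let $(\hat a,\hat b)$ minimize the sample FZ0 loss of (4) over the grid, and define

$$a_T^2=\frac{\sum_{t\le T}c_t\xi_t^2}{\sum_{t\le T}c_tH_t^2},\qquad b_T^2=\frac{\sum_{t\le T}\zeta_t^2}{\sum_{t\le T}G_t^2}.$$

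**Corollary 2.** *Let Assumption 2 hold, with $\epsilon\to0$ and $T\epsilon\to\infty$.*

*(i) Suppose that, with probability tending to one, $a_T,b_T\in[\epsilon/K,K\epsilon]$ and both denominators exceed a fixed positive multiple of $T$. Then $\hat a/a_T\to1$ and $\hat b/b_T\to1$ in probability.*

*(ii) There is a real-time combination of the grid forecasts, not using $(\bar c,\sigma,q_v,q_e,\rho)$, whose regret is at most $(\mathcal V+o(1))\epsilon$ uniformly over $\mathcal C$ whenever $a^*,b^*\in[\epsilon/K,K\epsilon]$.*

Part (i) gives the fitted coefficients a meaning under misspecification. Up to the scale of the residuals, they are the realized volatilities of the true VaR and ES.

## 4 Numerical illustration

PZC note that avoiding a distributional model has a cost in efficiency, which we can now evaluate. Take conditionally Normal returns whose log volatility is an independent Gaussian random walk with step standard deviation $\epsilon$. Then $q_v=q_e=1$ and $\rho=0$, and by Theorem 2 the filter of Theorem 3 has regret $(\mathcal V+o(1))\epsilon$.

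For comparison, Nelson and Foster's optimal filter under known Normality has asymptotic error variance $\epsilon/\sqrt2$ for log volatility. A quadratic approximation converts this into an FZ0 regret of $(1+z^2)\epsilon/\sqrt8$, where $z$ is the standard Normal $(1-\alpha)$-quantile.

**Table 1: Regret in units of $\epsilon$**

| $\alpha$ | $\bar c$ | $\sigma$ | Semiparametric bound | Normality known | Ratio |
|---|---|---|---|---|---|
| 0.01 | 0.873 | 1.72 | 5.20 | 2.27 | 2.3 |
| 0.025 | 0.838 | 1.37 | 3.30 | 1.71 | 1.9 |
| 0.05 | 0.797 | 1.20 | 2.34 | 1.31 | 1.8 |
| 0.10 | 0.730 | 1.10 | 1.64 | 0.93 | 1.8 |

*Notes:* The entries evaluate the formulas above. No simulation is involved.

At the Basel level of 2.5%, the semiparametric bound is about twice the regret available under known Normality. The gap widens further into the tail. This is in line with PZC's finding that GARCH-based forecasts rank best at their smallest values of $\alpha$.

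## 5 Conclusion

Elicitability is usually viewed as a condition for comparing forecasts. We have shown that it also determines whether a persistent risk measure can be forecast when the rest of the distribution is free to move, and that score-driven recursions are then minimax up to a universal factor. For ES the necessary companion is VaR, and PZC's two-factor model is asymptotically minimax with the exact constant.

Three limits of the analysis suggest further work. Theorem 1 concerns real-valued functionals, and its forcing variable depends on the class and the speeds. Theorem 3 is a first-order, worst-case result, so other filters can do better on a particular process. Finally, Corollary 2 uses a slowly refined grid rather than a continuum of coefficients.

## Appendix A: Proofs for Section 2

**Lemma 1.** *Let $\mathcal A,\mathcal B\subset\mathcal P$ be nonempty and convex, with $\Delta(P,Q)\ge\Delta>0$ for all $P\in\mathcal A$ and $Q\in\mathcal B$. Then there is a measurable $\psi$ with $|\psi|\le3/2$ such that*

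$$-\mathbb E_P\psi\ge\tfrac14\mathbb E_P[\Delta+\psi^2]\quad(P\in\mathcal A),\qquad \mathbb E_Q\psi\ge\tfrac14\mathbb E_Q[\Delta+\psi^2]\quad(Q\in\mathcal B).$$

**Proof.** The expression $\mathbb E_Q[f-f^2/2]+\mathbb E_P[-f-f^2/2]$ is affine in $(P,Q)$. In $f$ it is concave and weak\* upper semicontinuous on the unit ball of $L^\infty$, which is weak\* compact. Its maximum over $f$ is $\Delta(P,Q)$, attained at $f=(dQ-dP)/(dQ+dP)$. Under these conditions the minimax theorem of Fan (1953) lets us exchange the maximum and the infimum. Hence some $f$ with $|f|\le1$ has $m_A+m_B\ge\Delta$, where

$$m_A=\inf_{\mathcal A}\mathbb E_P[-f-f^2/2],\qquad m_B=\inf_{\mathcal B}\mathbb E_Q[f-f^2/2].$$

Both numbers are at most $1/2$, and so both are at least $-1/2$. Set $\psi=f-(m_B-m_A)/2$. For $Q\in\mathcal B$, the mean $m=\mathbb E_Q\psi$ is at least $(\Delta+\mathrm{Var}_Q\psi)/2$. Thus $\Delta+\mathbb E_Q\psi^2\le2m+m^2\le4m$. The argument for $\mathcal A$ is symmetric. ∎

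**Proof of Theorem 1.** *Upper bound.* Fix $\delta>\delta_*$. If $\Delta(\delta)=\infty$, the range of $\Gamma$ has length at most $\delta$ and a constant forecast suffices. Otherwise $\mu/\delta+\epsilon^2/\delta^2\le\Delta\le1$.

For integer $j$ and $z\in[j\delta,(j+1)\delta)$, let $\psi(z,\cdot)$ be the function given by Lemma 1 for $\mathcal A_{j\delta}$ and $\mathcal B_{(j+1)\delta}$. If the first set is empty take $\psi=1$, and if only the second is empty take $\psi=-1$. Write $\psi_t=\psi(\hat\theta_t,X_t)$ and $s_t=(\Delta+\psi_t^2)/4\in[\Delta/4,1]$. Then

$$\hat\theta_t-\theta_t\ge\delta\quad\Longrightarrow\quad\mathbb E_{t-1}\psi_t\le-\mathbb E_{t-1}s_t. \tag{9}$$

The map $\gamma\mapsto\gamma+\Delta/8-\gamma^2s_t/2$ is increasing on $[0,1]$ and sends both endpoints into $[0,1]$, so $\gamma_t\in[0,1]$. Define

$$W_t=\frac{\hat\theta_t-\theta_t}{16\delta}-\gamma_t-1,\qquad u_t=\frac{\theta_{t+1}-\theta_t}{16\delta},\qquad \kappa_t=\frac{\gamma_t^2s_t}2+\frac\Delta{16}.$$

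Then $\gamma_{t+1}-\gamma_t=3\Delta/16-\kappa_t$, $|\mathbb E_{t-1}u_t|\le\Delta/16$ and $u_t^2\le\Delta/256$. The increment

$$Z_t=W_{t+1}-W_t=\gamma_t\psi_t-u_t-\Delta/8+\gamma_t^2s_t/2$$

satisfies $|Z_t|\le3$ and $Z_t^2\le17\gamma_t^2s_t+5\Delta/64\le34\kappa_t$. By (9), $\mathbb E_{t-1}Z_t\le-\mathbb E_{t-1}\kappa_t$ whenever $W_t>0$.

Let $\lambda=1/40$, $Y_t=\exp(\lambda(W_t)_+)$ and $V_t=Y_t-1-\lambda(W_t)_+$. Since $17\lambda\exp(3\lambda)<1/2$, Taylor's theorem gives

$$\mathbb E_{t-1}V_{t+1}-V_t\le\lambda\{-(Y_t-1)+Y_t/2\}\,\mathbb E_{t-1}\kappa_t\le\frac\lambda2\mathbb E_{t-1}\kappa_t-\frac{\lambda\Delta}{32}V_t.$$

The last step uses $Y_t-1\ge V_t$ and $\kappa_t\ge\Delta/16$. For $\Phi_t=V_t+\lambda\gamma_t/2$ the terms in $\kappa_t$ cancel, leaving

$$\mathbb E_{t-1}\Phi_{t+1}-\Phi_t\le\frac{\lambda\Delta}{32}(3-V_t)\le\frac{\lambda\Delta}{32}(4-\Phi_t).$$

Hence $\mathbb E\Phi_t\le4$ for all $t$. As $V_t\ge\lambda^2(W_t)_+^2/2$, this bounds $\mathbb E(\hat\theta_t-\theta_t)_+^2$ by a universal multiple of $\delta^2$. The negative part is symmetric.

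*Lower bound.* Fix $\delta<\delta_*$ and put $\Delta_0=\mu/\delta+\epsilon^2/\delta^2$. There are $z_0$, $P\in\mathcal A_{z_0}$ and $Q\in\mathcal B_{z_0+\delta}$ with $\Delta(P,Q)<\Delta_0$.

We claim that for each $z\in[z_0,z_0+\delta]$ the segment $[P,Q]$ contains a finite mixture $M_z$ of laws with $\Gamma=z$. If $\Gamma(P)\le z\le\Gamma(Q)$, this follows from the intermediate value theorem. If $\Gamma(P)>z$, write $P=\sum_iw_iP_i$ with $\Gamma(P_i)\le z_0$, and choose $s_i\in(0,1]$ with $\Gamma(P+s_i(P_i-P))=z$. These laws average to $P$ under weights proportional to $w_i/s_i$, so $M_z=P$ works. The case $\Gamma(Q)<z$ is symmetric.

Let $n$ be the least integer with $n\Delta_0>1/100$. Starting from $\theta_1=z_0+\delta/2$, we generate $n$ steps of the target and then hold it constant.

- If $\mu/\delta\ge\Delta_0/2$, choose a direction by a fair coin and move at constant speed $\delta/(200n)\le\mu$.
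- Otherwise use a simple symmetric random walk with step $\delta/\sqrt{200n}\le\epsilon$, stopped once it is at distance $\delta/4$ or more from $\theta_1$.

Both paths stay in $[z_0,z_0+\delta]$. In both cases each of the events $\pm(\theta_{n+1}-\theta_1)\ge\delta/200$ has probability at least $3/32$. For the walk this follows from symmetry and the Paley–Zygmund inequality applied to the unstopped walk, whose kurtosis is at most three.

Given the path, draw each $F_t$ independently from the components of $M_{\theta_t}$, with their mixture weights, and draw $X_t$ from $F_t$. With $\mathcal F_{t-1}=\sigma(F_1,X_1,\dots,X_{t-1},F_t)$, this process obeys (1).

Given the path, the observations are independent with laws $M_{\theta_t}$. Each of these laws has $\chi^2$ divergence at most $\Delta(P,Q)$ from $(P+Q)/2$, and the law of $X_1$ does not depend on the path. So the conditional law of $(X_1,\dots,X_n)$ is within total variation distance

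$$\tfrac12\{(1+\Delta_0)^{n-1}-1\}^{1/2}\le\tfrac12\{\exp(0.01)-1\}^{1/2}<0.06$$

of one fixed law. A forecast independent of the path errs by at least $\delta/200$ with probability at least $3/32$. Every actual forecast therefore does so with probability at least $3/32-0.06>0.03$. ∎

**Proof of Corollary 1.** By Theorem 1, each of (a) and (b) is equivalent to $\Delta(\delta)>0$ for all $\delta>0$. By the intermediate value theorem on segments, (c) is equivalent to convexity of all the sets $\{\Gamma\le z\}$ and $\{\Gamma\ge z\}$.

If these sets are convex, then $\Delta(\delta)>0$, because $\Gamma$ is uniformly continuous on the compact set $\mathcal M$ and total variation distance is at most $\Delta(P,Q)^{1/2}$. If they are not, the value of $\Gamma$ at some mixture of two laws lies strictly outside the interval between their values. This remains true for nearby laws with densities, so $\Delta(\delta)=0$ for small $\delta$. Thus (a), (b) and (c) are equivalent. Also, (d) implies (c) because expected loss is affine in the law.

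That (c) implies (d) is a version of the results of Dekel (1986) and Steinwart et al. (2014). We prove it under our hypotheses. Fix $z$ in the interior of the range of $\Gamma$. For large $n$, strict separation of compact convex sets gives a continuous $f_n$, of supremum norm one, whose mean is negative on $\{\Gamma\le z\}$ and positive on $\{\Gamma\ge z+1/n\}$. Let $u(P)$ be the limit of $\mathbb E_Pf_n$ along a fixed free ultrafilter. Then $u$ is affine, $|u|\le1$, and $u\le0$ on $\{\Gamma\le z\}$.

Take any $P_\pm$ with $\Gamma(P_-)<z<\Gamma(P_+)$. There is an $s\in(0,1)$ such that, for all large $n$, mixing either law with weight $s$ on any point mass keeps it in its separated set. Hence

$$\mathbb E_{P_+}f_n\ge-s\min f_n,\qquad \mathbb E_{P_-}f_n\le-s\max f_n.$$

These inequalities force $\max f_n\ge s$ and $-\min f_n\ge s$, so $u(P_+)\ge s^2$ and $u(P_-)\le-s^2$. It follows that $\{u>0\}=\{\Gamma>z\}$, an open set. Every set $\{u>x\}$ is the preimage of this one under mixing with $P_+$ or $P_-$ at a suitable weight, so $u$ is lower semicontinuous.

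A bounded semicontinuous affine function on a compact convex set satisfies the barycentric formula (Phelps, 2001, Section 10). Thus $u(P)=\mathbb E_Pf_z^+$, where $f_z^+(x)$ is the value of $u$ at the point mass at $x$. In the same way we obtain $f_z^-$, bounded by one, with $\mathbb E_Pf_z^->0$ exactly when $\Gamma(P)<z$. For a sequence $z_j$ dense in the interior of the range, consider the loss

$$-\sum_j2^{-j}\big(f^+_{z_j}(x)\mathbf 1\{\theta>z_j\}+f^-_{z_j}(x)\mathbf 1\{\theta<z_j\}\big).$$

The report $\theta=\Gamma(P)$ minimizes the expectation of every term. Any other report is strictly worse in each term for which $z_j$ lies strictly between $\theta$ and $\Gamma(P)$. ∎

**Proof of Proposition 1.** Suppose $P$ and $Q$ have the same $(\Psi,\mathrm{ES})$ but different VaR. The VaR $v$ of $(P+Q)/2$ differs from at least one of theirs, so

$$\mathrm{ES}\big((P+Q)/2\big)=\tfrac12\mathbb E_PS(X,v)+\tfrac12\mathbb E_QS(X,v)>\mathrm{ES}(P).$$

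Choosing $F_t\in\{P,Q\}$ by independent fair coins gives the same law of observations as setting $F_t=(P+Q)/2$. In both processes $(\Psi,\mathrm{ES})$ is constant, but no rule is consistent in both. ∎

## Appendix B: Proofs for Section 3

In B.1 and B.2, $\epsilon$ is small enough that $a,b\le1/2$, and the constant $C$ depends only on $(\alpha,K)$ and may change between lines. We write $\|\cdot\|_p$ for the unconditional $L^p$ norm.

### B.1 Moment bounds for the filter

Let $U(x)=\exp(12x_+)-1-12x_+-72x_+^2$.

**Lemma 2.** *Let $W_t$ be $\mathcal F_{t-1}$-measurable, with $W_1=0$ and $W_{t+1}\le W_t+Z_t$. Suppose that $\mathbb E_{t-1}Z_t^2\le C\epsilon^2$, that $\mathbb E_{t-1}[(Z_t)_+^3\exp(12(Z_t)_+)]\le C\epsilon^3$, and that*

$$\mathbb E_{t-1}Z_t\le-C^{-1}\epsilon\min(W_t,1)+C\epsilon^{3/2}\quad\text{on }\{W_t>0\}.$$

*Then $\sup_t\mathbb EU(W_t)=O(\epsilon^{3/2})$.*

**Proof.** Since $0\le U'''(x)\le C\exp(12x_+)$ almost everywhere,

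$$U(W+Z)\le U(W)+U'(W)Z+\tfrac12U''(W)Z^2+C\exp(12W_+)Z_+^3\exp(12Z_+).$$

For $x>0$ we have $U'(x)\min(x,1)\ge U(x)$. Everywhere we have $U'\le C(U^{2/3}+U)$, $U''\le C(U^{1/3}+U)$ and $\exp(12x_+)\le C(1+U)$. Writing $U=U(W_t)$, for small $\epsilon$ these give

$$\mathbb E_{t-1}U(W_{t+1})-U\le-C^{-1}\epsilon U+C(\epsilon^{3/2}U^{2/3}+\epsilon^2U^{1/3}+\epsilon^3).$$

By Young's inequality the right side is at most $-C^{-1}\epsilon U+C\epsilon^{5/2}$, with a larger $C$. Take expectations and iterate. ∎

Let $\hat H_t=\mathbf 1\{X_t\ge\hat v_t\}-\alpha$ and $\hat G_t=S(X_t,\hat v_t)/e_t-1$, and define

$$d_t=\log\frac{\hat v_t}{v_t},\qquad\omega_t=\log\frac{\hat e_t}{e_t},\qquad y_t=\frac{e_t}{\hat e_t},$$

$$h_t=-\mathbb E_{t-1}\hat H_t,\qquad r_t=\mathbb E_{t-1}\hat G_t\ge0,\qquad N_t=y_t(1+\hat G_t)-1\ge-1.$$

With $\Lambda(y)=y-1-\log y$, any forecast satisfies

$$D_t=N_t-G_t+\omega_t,\qquad\mathbb E_{t-1}D_t=y_tr_t+\Lambda(y_t). \tag{10}$$

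For the filter (4),

$$d_{t+1}=d_t+\log(1+a\hat H_t)-\xi_t,\qquad\omega_{t+1}=\omega_t+\log(1+bN_t)-\zeta_t. \tag{11}$$

We will use $|\log(1+x)-x|\le\min(|x|,x^2)$ for $x\ge-1/2$. By Assumption 2(A) and the definitions,

$$\begin{gathered}C^{-1}\min(|d_t|,1)\le h_t\,\mathrm{sign}(d_t)\le C|d_t|,\qquad\mathbb E_{t-1}(\hat H_t-H_t)^2=|h_t|,\\ |\hat G_t-G_t|\le|\exp(d_t)-1|/\alpha.\end{gathered} \tag{12}$$

Moreover,

$$r_t=\frac{c_t}\alpha\int_1^{\exp(d_t)}\big(\alpha-\mathbb P_{t-1}[X_t\ge sv_t]\big)\,ds.$$

Using the Lipschitz density for small $|d_t|$, and the boundedness of the integrand otherwise, we obtain

$$\Big|r_t-\frac{c_td_th_t}{2\alpha}\Big|+r_t^2\le CU(|d_t|). \tag{13}$$

**Lemma 3.** *Under the conditions of Theorem 2, uniformly in $t$:*

*(i) $\mathbb EU(|d_t|)\le C\epsilon^{3/2}$ and $\|r_t\|_2\le C\epsilon^{3/4}$;*

*(ii) $\|\exp(d_t)\|_{12}+\|y_t\|_{12}\le C$;*

*(iii) each of $d_t$, $\exp(d_t)-1$, $\omega_t$ and $y_t-1$ has $L^3$ norm at most $C\epsilon^{1/2}$.*

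**Proof.** By (11), (12) and Assumption 2(C), Lemma 2 applies to $\pm d_t$. Together with (13), this proves all the claims about $d_t$ and $r_t$.

Next take $W_t=-\omega_t$. Write $S_t=S(X_t,\hat v_t)$ and $\bar S_t=\mathbb E_{t-1}S_t\ge\max(e_t,\hat v_t)$. Since $0\le S_t\le\hat v_t+e_t(1+G_t)/\alpha$, we have $\mathbb E_{t-1}(S_t/\bar S_t)^2\le C$. Set

$$N_t'=\begin{cases}(1+\min(W_t,1))\,S_t/\bar S_t-1,&W_t>0,\\-1,&W_t\le0.\end{cases}$$

Then $N_t\ge N_t'$, because $\bar S_t/\hat e_t\ge\exp(W_t)\ge1+W_t$. On $\{W_t>0\}$ we have $\mathbb E_{t-1}N_t'=\min(W_t,1)$. So Lemma 2 applies with $Z_t=\zeta_t-\log(1+bN_t')\le|\zeta_t|+2b$. It gives $\|y_t\|_{12}\le C$ and $\|(y_t-1)_+\|_3\le C\epsilon^{1/2}$.

Finally, $w_t=\hat e_t/e_t-1$ obeys

$$w_{t+1}=\exp(-\zeta_t)\{1+(1-b)w_t+b\hat G_t\}-1.$$

Here $\mathbb E_{t-1}\exp(-\zeta_t)=1+O(\epsilon^{5/3})$ and $|\mathbb E_{t-1}[\exp(-\zeta_t)\hat G_t]|\le C(\epsilon+|\exp(d_t)-1|)$. Also $\|\exp(-\zeta_t)\hat G_t\|_3\le\|\exp(-\zeta_t)\|_{12}\|\hat G_t\|_4\le C$. Therefore

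$$\|\mathbb E_{t-1}w_{t+1}\|_3\le(1-b/2)\|w_t\|_3+C\epsilon^{3/2},\qquad\|w_{t+1}-\mathbb E_{t-1}w_{t+1}\|_3\le C\epsilon(1+\|w_t\|_3).$$

If $\mathbb E[B\mid A]=0$, then $\|A+B\|_3^2\le\|A\|_3^2+2\|B\|_3^2$ (Rio, 2009, Proposition 2.1). It follows that $\|w_{t+1}\|_3^2\le(1-b/4)\|w_t\|_3^2+C\epsilon^2$, and so $\|w_t\|_3\le C\epsilon^{1/2}$. Both $|\omega_t|$ and $|y_t-1|$ are at most $(y_t-1)_++(w_t)_+$, which completes the proof. ∎

### B.2 Proof of Theorem 2

Call a sequence *negligible* if it is the sum of a term with $L^1$ norm at most $C\epsilon^{13/6}$ and a martingale difference with $L^2$ norm at most $C\epsilon^{3/2}$. The average of a negligible sequence over $T$ dates has $L^1$ norm at most $C\epsilon^2\varkappa$. We use Lemma 3 and Hölder's inequality throughout.

*Step 1: VaR.* With $Z_t=d_{t+1}-d_t$,

$$c_{t+1}d_{t+1}^2-c_td_t^2=2c_td_tZ_t+c_tZ_t^2+(c_{t+1}-c_t)d_{t+1}^2.$$

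We have $\mathbb E_{t-1}Z_t=-ah_t+O(\epsilon^{5/3})$ and $\mathbb E[d_t^2Z_t^2]\le C\epsilon^3$. By (13), the first term on the right is $-4\alpha ar_t$ plus a negligible sequence.

By (12), $\|Z_t-(aH_t-\xi_t)\|_2\le C\epsilon^{5/4}$. So the second term differs from $c_t(aH_t-\xi_t)^2$ by $O(\epsilon^{9/4})$ in $L^1$.

For the third term, $c_{t+1}=c_t\exp(\xi_t-\zeta_t)$ and both ratios are at most one. Hence $|c_{t+1}-c_t|\le|\xi_t-\zeta_t|$ and $|\mathbb E_{t-1}c_{t+1}-c_t|\le C\epsilon^{5/3}$. Replacing $d_{t+1}^2$ by $d_t^2$ costs $O(\epsilon^{5/2})$ in $L^1$. What remains is negligible, since $\mathbb Ed_t^4\le C\epsilon^{3/2}$. Thus

$$c_{t+1}d_{t+1}^2-c_td_t^2=-4\alpha a\,r_t+c_t(aH_t-\xi_t)^2+\text{negligible}. \tag{14}$$

*Step 2: ES.* Now let $Z_t=\omega_{t+1}-\omega_t$ and $B_t=(1+y_t)(1+\exp(d_t))$. Then $\|B_t\|_6\le C$ and $\mathbb E_{t-1}|N_t|^3\le CB_t^3$. From $N_t-G_t=(y_t-1)(1+G_t)+y_t(\hat G_t-G_t)$ we get

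$$\|N_t-G_t\|_2\le C\epsilon^{1/2}. \tag{15}$$

Hence $\|Z_t-(bG_t-\zeta_t)\|_2\le C\epsilon^{3/2}$, and $Z_t^2-(bG_t-\zeta_t)^2$ is negligible. Next,

$$\mathbb E_{t-1}Z_t=b(y_t-1)+by_tr_t+O(\epsilon^{5/3}B_t^2).$$

We also have

$$\mathbb E[\omega_t^2Z_t^2]\le C\epsilon^2\|\omega_t\|_3^2\|B_t\|_6^2\le C\epsilon^3,\qquad \mathbb E|\omega_ty_tr_t|\le\|\omega_t\|_3\|y_t\|_6\|r_t\|_2\le C\epsilon^{5/4}.$$

So $2\omega_tZ_t-2b\,\omega_t(y_t-1)$ is negligible. Since $y_t=\exp(-\omega_t)$,

$$|\omega_t(y_t-1)+2\Lambda(y_t)|+|\omega_t^2-2\Lambda(y_t)|\le C(|\omega_t|^3+|y_t-1|^3), \tag{16}$$

and the right side has expectation $O(\epsilon^{3/2})$. Therefore

$$\omega_{t+1}^2-\omega_t^2=-4b\,\Lambda(y_t)+(bG_t-\zeta_t)^2+\text{negligible}. \tag{17}$$

*Step 3.* Average (14) and (17) over $t\le T$. The left sides telescope and have $L^1$ norm at most $C\epsilon/T\le C\epsilon^2\varkappa$. Dividing by $4\alpha a$ and $4b$ shows that the average of $r_t+\Lambda(y_t)$ is within $C\epsilon\varkappa$, in $L^1$, of the second average in (5).

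By (10) and (15), $D_t-r_t-\Lambda(y_t)$ is the sum of $(y_t-1)r_t$, which is $O(\epsilon^{5/4})$ in $L^1$, and a martingale difference that is $O(\epsilon^{1/2})$ in $L^2$. Its average is thus also $O(\epsilon\varkappa)$ in $L^1$. ∎

### B.3 Proof of Theorem 3

*Upper bounds.* Take $K_0$ large enough that $a^*,b^*\in[\epsilon/K_0,K_0\epsilon]$. By (6),

$$\langle(a^*H-\xi)^2\rangle\le2(1-\rho)q_v^2\epsilon^2,\qquad\langle(b^*G-\zeta)^2\rangle\le2(1-\rho)q_e^2\epsilon^2.$$

Theorem 2 and $c_t\le\bar c$ give the upper bound in (7). Equations (16) and (17) give the one in (8).

*Lower bounds.* We construct one process in $\mathcal C$ on which every rule does badly. We choose its density at the VaR so that the two optimal filters correct their errors at the same speed. This lets both parts of the bound hold together.

*Step 1: a family of laws.* Put $g=q_e\tau/(q_v\sigma)$, and take $e_0>1/\bar c$ and $\sigma_0<\sigma$ close to these limits. We need a law $F^0$ with bounded support, VaR equal to one, density $g$ on an interval $[1-\iota,1+\iota]$, ES equal to $e_0$, and $\mathbb EG^2=\sigma_0^2$.

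Place mass $1-\alpha-g\iota$ at zero and mass $\alpha-g\iota$ above $1+\iota$. As $\iota\to0$, the required mean and variance of $X-1$ on the upper part tend to

$$e_0-1\qquad\text{and}\qquad\alpha\sigma_0^2e_0^2-(1-\alpha)(e_0-1)^2.$$

Both are positive, by the restrictions on $\bar c$ and $\sigma$. For small $\iota$, a two-point law with its lower point at half the mean matches the required moments. The value of $\iota$ and a bound on the support can be held fixed as $(e_0,\sigma_0)\to(1/\bar c,\sigma)$.

Let $f=(H/g,G)'$ be the vector of residuals under $F^0$. Its covariance matrix $\Sigma$ is nonsingular, with diagonal $(\tau^2/g^2,\sigma_0^2)$. By smoothing and standardizing $f$, choose a smooth bounded $\phi:\mathbb R\to\mathbb R^2$ that has mean zero and identity covariance under $F^0$ and is close to $\Sigma^{-1/2}f$ in $L^2(F^0)$. The bound on $|\phi|$ can be held fixed as the approximation improves.

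For small $m\in\mathbb R^2$ set $dF^m=(1+m'\phi)\,dF^0$. Under $F^m$ the mean of $\phi$ is $m$. Let $\vartheta(m)$ be the vector of log VaR and log ES of $F^m$. By the implicit function theorem, $\vartheta$ is smooth near zero, with derivative $J=\mathbb E_{F^0}[f\phi']$ at zero. The matrix $JJ'$ can be made arbitrarily close to $\Sigma$.

*Step 2: the process.* Fix $\rho_1\in(\rho,1)$. Then fix $k_0<q_e/\sigma$, close to $q_e/\sigma$, with $k_0\rho_1>\rho q_e/\sigma$. Put $k=k_0\epsilon$ and $R=\epsilon^{1/5}$. The conditional law of $X_t$ is $F^{m_t}$, and time is divided into independent blocks.

Each block starts at $m=0$ with a *run* of $n=\lceil\epsilon^{-3/2}\rceil$ steps of

$$m_{t+1}=m_t+k\rho_1(\phi(X_t)-m_t)+k\sqrt{1-\rho_1^2}\;\eta_t, \tag{18}$$

where $\eta_t\sim N(0,I_2)$ is independent of $X_t$ and the past. We make two modifications: $\eta_t$ is replaced by zero if $|\eta_t|>\epsilon^{-1/2}$, and the state is frozen for the rest of the run once $|m_t|>R$. After the run, the state returns to zero in $\lceil\epsilon^{-22/15}\rceil=o(n)$ equal steps. For small $\epsilon$ we always have $|m_t|\le2R$, and the return steps have length at most $2\epsilon^{5/3}$.

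During a run, $m_t$ is a martingale with sub-Gaussian increments of scale $O(\epsilon)$. Since $R^2/(n\epsilon^2)\sim\epsilon^{-1/10}$, the exponential maximal inequality and a Gaussian tail bound show that the probability of any modification in a given block is $o(\epsilon)$.

On unfrozen run days, Taylor's theorem gives $(\xi_t,\zeta_t)'=(J+o(1))(m_{t+1}-m_t)$, with conditional mean $O(\epsilon^2)$. Hence Assumption 2 holds on all days for small $\epsilon$, with a constant $K_0$ that does not depend on the accuracy of the approximations. Also $c_t\to1/e_0<\bar c$ uniformly. The expected fraction of days that are not unfrozen run days tends to zero, so

$$\begin{gathered}\langle G^2\rangle\to\sigma_0^2,\qquad\epsilon^{-2}\langle\xi^2\rangle\to k_0^2(JJ')_{11},\qquad\epsilon^{-2}\langle\zeta^2\rangle\to k_0^2(JJ')_{22},\\ \epsilon^{-1}\langle H\xi\rangle\to k_0\rho_1g\,(JJ')_{11},\qquad\epsilon^{-1}\langle G\zeta\rangle\to k_0\rho_1(JJ')_{22}.\end{gathered}$$

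By the choice of $g$ and $k_0$, these limits satisfy (6) strictly once the approximations in Step 1 are close enough. The process therefore belongs to $\mathcal C$ for small $\epsilon$.

*Step 3: reduction to squared error.* Take any rule. Project $(\log\hat v_t,\log\hat e_t)$ coordinatewise onto a square of side $O(R)$ that contains $\{\vartheta(m):|m|\le2R\}$, and call the result $\tilde\vartheta_t$. Projection does not increase $r_t$, $\Lambda(y_t)$ or $|\omega_t|$. We claim that, uniformly,

$$\mathbb E_{t-1}D_t\ge\frac{1-o(1)}2\Big\{\frac g{\alpha e_0}\big(\tilde\vartheta_{t,1}-\vartheta_1(m_t)\big)^2+\big(\tilde\vartheta_{t,2}-\vartheta_2(m_t)\big)^2\Big\}. \tag{19}$$

If $y_t\ge1-\sqrt R$, this follows from (10) and Taylor expansion on the square. Otherwise $\Lambda(y_t)\ge R/2$, while the right side of (19) is $O(R^2)$.

*Step 4: an information inequality.* We apply the van Trees argument (see Gill and Levit, 1995) along one direction in the space of Gaussian shocks.

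Choose $\ell$ with $\epsilon\ell\to\infty$ and $\ell=o(\min(n,T))$. Number the days of a run from one, and fix $\ell\le t\le n$. Earlier blocks are independent of this one, so we may condition on them. Let $\Pi$ be the projection onto the ball of radius $R$. Consider the auxiliary process that follows (18) without modification and draws $X_s$ from $F^{\Pi m_s}$. It can be coupled to agree with the actual run outside an event of probability $o(\epsilon)$. It therefore suffices to bound the errors for the bounded targets $\vartheta_i(\Pi m_t)$ in the auxiliary process.

In that process $(\eta_s,X_s)_{s<t}$ has density $\prod_{s<t}\varphi(\eta_s)\{1+(\Pi m_s)'\phi(X_s)\}$ with respect to products of Lebesgue measure and $F^0$, where $\varphi$ is the $N(0,I_2)$ density. For fixed observations, each $m_s$ is affine in the shocks. Let $u$ be a unit vector and define

$$\beta_s=(1+k)^{s-t}-(1+k)^{1-t},\qquad\nu_s=\frac{(1+\rho_1)(1+k)^{s-t}-\rho_1(1+k)^{1-t}}{\sqrt{1-\rho_1^2}}.$$

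By (18), moving every $\eta_s$ in the direction $\nu_su$, with the observations fixed, moves every $m_s$ in the direction $\beta_su$. The corresponding derivative of the log density is, almost surely,

$$\mathcal S=\sum_{s<t}\left\{-\nu_su'\eta_s+\beta_s\frac{(\nabla\Pi(m_s)u)'\phi(X_s)}{1+(\Pi m_s)'\phi(X_s)}\right\}.$$

The summands are martingale differences, and their two parts are uncorrelated. The map $\Pi$ is 1-Lipschitz. Since $kt\to\infty$, we have $\sum_{s<t}(1+k)^{2(s-t)}\sim1/(2k)$ and $t(1+k)^{2-2t}=o(1/k)$. Hence

$$\mathbb E\mathcal S^2\le\sum_{s<t}\{\nu_s^2+(1+o(1))\beta_s^2\}=\frac{1+o(1)}{2k}\Big(\frac{1+\rho_1}{1-\rho_1}+1\Big)=\frac{1+o(1)}{k(1-\rho_1)}.$$

The forecast depends only on the observations. The target and the non-Gaussian factors of the density are bounded and Lipschitz in the shocks, so integration by parts gives

$$\mathbb E\big[(\tilde\vartheta_{t,i}-\vartheta_i(\Pi m_t))\,\mathcal S\big]=\beta_t\,\mathbb E\big[\nabla(\vartheta_i\circ\Pi)(m_t)\,u\big]=(Ju)_i+o(1).$$

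Choose $u$ parallel to row $i$ of $J$, apply the Cauchy–Schwarz inequality, and return to the actual process. Uniformly over rules and over $\ell\le t\le n$,

$$\mathbb E\big(\tilde\vartheta_{t,i}-\vartheta_i(m_t)\big)^2\ge k(1-\rho_1)(JJ')_{ii}-o(\epsilon). \tag{20}$$

*Step 5.* The fraction of the first $T$ days covered by (20) tends to one. By (19), every rule satisfies

$$\frac{\mathrm{Reg}}\epsilon\ge\frac{k_0(1-\rho_1)}2\Big\{\frac g{\alpha e_0}(JJ')_{11}+(JJ')_{22}\Big\}-o(1).$$

Let the approximations in Step 1 improve, then let $k_0\uparrow q_e/\sigma$, and then let $\rho_1\downarrow\rho$. The constant on the right tends to

$$\frac{1-\rho}2\cdot\frac{q_e}\sigma\Big(\frac{\bar c\,\tau^2}{\alpha g}+\sigma^2\Big)=\mathcal V.$$

This proves (7). Inequality (20) with $i=2$ proves (8). ∎

### B.4 Proof of Corollary 2

(i) Summing (5) over the grid shows that the largest remainder is $O(M^2\epsilon\varkappa)=o(\epsilon)$ in $L^1$. Completing the squares, the average sample loss equals a term free of $(a,b)$ plus

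$$\frac{\sum_tc_tH_t^2}{4\alpha aT}(a-a_T)^2+\frac{\sum_tG_t^2}{4bT}(b-b_T)^2+o_p(\epsilon),$$

uniformly on the grid. This is $o_p(\epsilon)$ at the grid point nearest to $(a_T,b_T)$, and hence also at the minimizer. So $\hat a-a_T$ and $\hat b-b_T$ are $o_p(\epsilon)$.

(ii) Let $l_t$ be the vector of the $M^2$ losses on day $t$, centered at their average. For any sequence $l_t$, projected online gradient descent with adaptive step size produces weights $\pi_t$ in the simplex, depending only on earlier days, such that

$$\sum_t\pi_t'l_t-\min_j\sum_tl_{t,j}\le2\Big(\sum_t|l_t|^2\Big)^{1/2}$$

(Orabona, 2019, Section 4.2). By (10), (15) and Lemma 3, each grid forecast has $\mathbb ED_t^2\le C\epsilon$, so $\mathbb E|l_t|^2\le CM^2\epsilon$. The expected right side, divided by $T$, is thus at most $CM(\epsilon/T)^{1/2}=o(\epsilon)$.

In the coordinates $(u_1,u_2)=(v/e,1/e)$ the loss is $u_1+(u_2x-u_1)_+/\alpha-\log u_2-1$, which is convex. Average the grid forecasts in these coordinates with weights $\pi_t$. The regret of the resulting forecast exceeds that of any grid point by at most $o(\epsilon)$. By Theorem 2 and (6), the grid point nearest to $(a^*,b^*)$ has regret at most $(\mathcal V+o(1))\epsilon$. ∎
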